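\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\innp}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\axgd}{\textsc{axgd}}
\DeclareMathOperator{\Gap}{Gap}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Extra-Gradient Acceleration for H\"older Fields:\\
The Price of a Small Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Accelerated Extra-Gradient Descent (\axgd) of Diakonikolas and Orecchia and Nemirovski's Mirror-Prox share a predictor-corrector step, and both see the problem only through a vector field. When the field is $\nu$-H\"older, the first attains error $N^{-(1+3\nu)/2}$ on gradients of convex functions, and the second attains $N^{-(1+\nu)/2}$ on all monotone fields. We ask how much of the difference between these exponents survives when the field is almost a gradient, in the sense that the numerical range of its Jacobian lies within an angle $\theta$ of the positive axis.

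For $\nu\le 1/2$, we show that the best blackbox method loses a fraction $\Theta(\min\{1,\theta\ln(1/\nu)\})$ of the difference. The fraction is asymptotic to $\frac{\theta}{\pi}\ln(1/\nu)$ when this quantity and $\nu$ tend to zero. For every fixed $\theta>0$, it tends to one as $\nu\to0$. The upper bound comes from a version of \axgd{} with long memory, which works in any norm. The lower bound holds for randomized methods and uses a new nonlinear instance built from the Hilbert transform.
\end{abstract}

\section{Introduction}

Many first-order methods never evaluate an objective function. They query a vector field $F$ on a convex set $X$, and their progress can be measured by
\[
\Gap(x)=\max_{u\in X}\innp{F(u),x-u}\ \ge 0 .
\]
If $F=\nabla f$ for a convex $f$, then $\Gap(x)\le f(x)-\min_X f$. The usual scale of regularity in this model is H\"older continuity:
\begin{equation}\label{eq:holder}
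\|F(x)-F(y)\|_*\le L_\nu\|x-y\|^\nu\qquad\forall x,y\in X .
\end{equation}
It runs from non-smooth problems, at $\nu=0$, to smooth ones, at $\nu=1$.

Mirror-Prox~\cite{Nem04} reaches gap $O(N^{-(1+\nu)/2})$ with $N$ queries to a monotone field satisfying~\eqref{eq:holder}. Diakonikolas and Orecchia~\cite{DO} applied its predictor-corrector step to an accelerated dynamics. Their method, \axgd, reaches $O(N^{-(1+3\nu)/2})$ when $F$ is a gradient. Like Mirror-Prox, it uses regularity only to compare the values of $F$ at the predicted and the corrected point. The additional $\nu$ in the exponent comes entirely from the existence of a potential.

It is therefore natural to ask how much of this gain remains when the field has a slight rotation. We measure rotation by the half-angle $\theta$ of a sector that contains the numerical range of the Jacobian (Definition~\ref{def:sector}). Gradients of convex functions correspond to $\theta=0$, and monotone fields to $\theta=\pi/2$.

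\paragraph{Our Main Contributions}
Let $X$ be the Euclidean unit ball and $L_\nu=1$. Define $\gamma^*(\nu,\theta)$ as the supremum of the numbers $\gamma$ for which some method, possibly randomized, achieves expected gap
\[
O\big(N^{-\frac{1+\nu}{2}-\gamma\nu}\big)
\]
on all $\theta$-sectorial fields satisfying~\eqref{eq:holder}, using $N$ queries in $X$. The implied constant must not depend on the dimension. Thus $\gamma^*$ is the fraction of the acceleration that survives: Mirror-Prox gives $\gamma=0$, and \axgd{} on gradients gives $\gamma=1$. In both cases the fraction is independent of $\nu$. In between, it is not.

\begin{theorem}\label{thm:main}
For $0<\nu\le 1/2$ and $0<\theta<\pi/2$,
\[
\max\Big\{0,\;1-\frac4\pi\tan\theta\,\ln\frac1\nu\Big\}
\;\le\;\gamma^*(\nu,\theta)\;\le\;
\Big(1+\frac{\sin\theta}{14\pi}\ln\frac1\nu\Big)^{-1}.
\]
In particular, $1-\gamma^*=\Theta(\min\{1,\theta\ln(1/\nu)\})$ with absolute constants. Moreover, if $\nu\to0$ and $\theta\ln(1/\nu)\to0$, then
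\[
1-\gamma^*(\nu,\theta)=(1+o(1))\,\frac{\theta}{\pi}\ln\frac1\nu .
\]
\end{theorem}

The rotation that acceleration tolerates is thus of order $1/\ln(1/\nu)$. Well below this angle almost all of the gain survives, and well above it almost none does.

\paragraph{Other Technical Contributions}
Our algorithm covers every $\nu\in(0,1)$, every norm, and every prox function (Theorem~\ref{thm:upper}). It improves the exponent of Mirror-Prox whenever $\nu>e^{-\pi\cot\theta}$. Together with Theorem~\ref{thm:main}, this shows that the optimal exponent is not an affine function of $\nu$ for any $\theta\in(0,\pi/2)$.

The lower bound also has a consequence for fields with a smooth and a non-smooth part, meaning that $\|F(x)-F(y)\|_2\le L\|x-y\|_2+G$ on the unit ball. Here one can achieve $O(L/N^2+G/\sqrt N)$ for gradients~\cite{Lan}, and $O(L/N+G/\sqrt N)$ for monotone fields~\cite{JNT}. An arbitrarily small rotation already forces the latter exponent.

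\begin{corollary}\label{cor:hybrid}
Let $\theta>0$ and $\gamma>0$. No method has expected gap $O(L/N^{1+\gamma}+G/\sqrt N)$ on all such $\theta$-sectorial fields, uniformly in $L$, $G$, and the dimension.
\end{corollary}

\subsection{Related Work}

The optimal rate for H\"older gradients goes back to Nemirovski and Nesterov~\cite{NN85}. Universal methods are known for gradients~\cite{Nes15} and for monotone fields~\cite{SGD}. Guzm\'an and Nemirovski~\cite{GN} prove lower bounds by smoothing a maximum of affine functions. Our instance has the same outline, but the fixed offsets of the affine pieces are replaced by a nonlinear map that has no potential.

Several methods accelerate the gradient part of a monotone field when that part has its own oracle~\cite{CLO,LO,LRY}. We query only the whole field. The closest work in this respect is that of Azizian et al.~\cite{ASM}, who relate acceleration in smooth games to the shape of the Jacobian's spectrum. Their guarantees for nonlinear fields are local. For the H\"older classes considered here, the best published global exponent that we know of is that of Mirror-Prox.

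We borrow several tools. Factoring a positivity inequality into a causal and an anticausal part is the multiplier method of Zames and Falb~\cite{ZF}. We prove our inequality by an extension to the half-plane, as introduced by Caffarelli and Silvestre~\cite{CS} and developed for non-symmetric operators by Kwa\'snicki~\cite{Kwa}. The lower bound uses the weighted estimate of Helson and Szeg\H{o}~\cite{HS}, an exponential representation of Markov--Krein type~\cite{Ker}, and the standard random rotation argument~\cite{WS}.

\subsection{Preliminaries}

Throughout, $X\subseteq\R^m$ is compact and convex, and $\|\cdot\|,\|\cdot\|_*$ are dual norms. We fix $0<\nu<1$ and $0<\theta<\pi/2$. Positive constants $c,C$ may depend on $\nu$, $\theta$, and the scalar parameters of a construction. They do not depend on $N$ or on the dimension.

\begin{definition}\label{def:sector}
A real bilinear form $J$ is \emph{$\theta$-sectorial} if, for all $a,b$,
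\[
\cot\theta\;|J(a,b)-J(b,a)|\le J(a,a)+J(b,b).
\]
A field on $X$ is \emph{$\theta$-sectorial} if it is a uniform limit on $X$ of $C^1$ fields $F$ whose Jacobian forms $\innp{DF(x)a,b}$ are $\theta$-sectorial at every $x\in X$.
\end{definition}

Taking $b=0$ shows that sectorial fields are monotone. The condition on forms is preserved by transposition, by linear substitution, and by adding a symmetric positive semidefinite form. It does not involve the norm. For example, it holds for the field of a $C^2$ saddle function that is $\mu$-strongly convex-concave and has mixed second derivative of norm at most $\mu\tan\theta$. By Asplund's characterization of the linear case~\cite{Asp}, it also holds with $\theta=\pi/n$ for $n$-cyclically monotone $C^1$ fields on $\R^m$.

Let $\psi$ be differentiable and $\sigma$-strongly convex on $X$, and let $\psi^*(z)=\max_{x\in X}\{\innp{z,x}-\psi(x)\}$. We write $D_\psi$ and $D_{\psi^*}$ for the Bregman divergences. We use two standard facts; for the lower bound in the first, see~\cite[Appendix~A]{DO}.

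\begin{fact}\label{fact:breg}
The map $\nabla\psi^*$ takes values in $X$, and
\[
\tfrac\sigma2\|\nabla\psi^*(z)-\nabla\psi^*(z')\|^2\le D_{\psi^*}(z,z')\le\tfrac1{2\sigma}\|z-z'\|_*^2 .
\]
\end{fact}

\begin{fact}\label{fact:M}
If a square matrix has non-positive off-diagonal entries and positive row sums, then each of its principal submatrices has an entrywise non-negative inverse.
\end{fact}

\section{Accelerated Extra-Gradient Descent with Memory}\label{sec:upper}

The method is specified by two lower-triangular $N\times N$ matrices $P$ and $Q$, where $P$ is non-negative with unit row sums. Choose $x^{(0)}\in X$, set $z^{(0)}=\nabla\psi(x^{(0)})$, and for $k=1,\dots,N$ compute
\begin{equation}\label{eq:alg}
\boxed{\;
\begin{aligned}
\hat x^{(k)}&=\textstyle\sum_{j<k}P_{kj}v^{(j)}+P_{kk}\nabla\psi^*(z^{(k-1)}),\\
\hat z^{(k)}&=z^{(k-1)}-\textstyle\sum_{j<k}Q_{kj}F(x^{(j)})-Q_{kk}F(\hat x^{(k)}),\\
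v^{(k)}&=\nabla\psi^*(\hat z^{(k)}),\qquad x^{(k)}=\textstyle\sum_{j\le k}P_{kj}v^{(j)},\\
z^{(k)}&=z^{(k-1)}-\textstyle\sum_{j\le k}Q_{kj}F(x^{(j)}).
\end{aligned}\;}
\end{equation}
Put $a_k=\sum_jQ_{kj}$ and $A_k=a_1+\dots+a_k$. The output, after $2N$ queries, is $\bar x=A_N^{-1}\sum_ka_kv^{(k)}$.

With $Q=\mathrm{diag}(a_k)$, the choice $P_{kj}=a_j/A_k$ gives \axgd, and the choice $P=I$ gives the dual-averaging form of Mirror-Prox. Our $Q$ will have negative entries below the diagonal, so the method gradually takes back part of the weight it gave to earlier values of $F$.

\subsection{Approximate Optimality Gap}

We first isolate the property that will replace the potential.

\begin{definition}
The pair $(P,Q)$ is \emph{admissible} for $F$ if $a_k\ge0$, $Q_{kk}\ge0$, $A_N>0$, and
\begin{equation}\label{eq:adm}
\sum_{k=1}^N\sum_{j\le k}Q_{kj}\innp{F(x^{(j)})-F(u),v^{(k)}-u}\ge0
\end{equation}
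for all $u,v^{(1)},\dots,v^{(N)}\in X$, where $x^{(k)}=\sum_jP_{kj}v^{(j)}$.
\end{definition}

Given admissibility, the discretization error is handled as in~\cite{Nem04,DO}. For $\nu<1$ our bound on this error is positive, so we keep it and tune the steps to the horizon $N$.

\begin{lemma}\label{lem:gap}
Let $F$ satisfy~\eqref{eq:holder}, let $(P,Q)$ be admissible, and let $D\ge\max_{u\in X}D_\psi(u,x^{(0)})$. Then
\[
A_N\Gap(\bar x)\le D+\frac\sigma2\sum_{k=1}^N\Big(\frac{L_\nu Q_{kk}P_{kk}^\nu}{\sigma}\Big)^{\frac2{1-\nu}} .
\]
\end{lemma}
\begin{proof}
Fix $u\in X$ and let $V_k=\psi^*(z^{(k)})-\innp{z^{(k)},u}+\psi(u)$. Then $V_k\ge0$ and $V_0\le D$. By~\eqref{eq:adm} and the definition of $D_{\psi^*}$,
\[
A_N\innp{F(u),\bar x-u}\le\sum_k\innp{z^{(k-1)}-z^{(k)},v^{(k)}-u}=\sum_k(V_{k-1}-V_k+E_k),
\]
where $E_k=D_{\psi^*}(z^{(k)},\hat z^{(k)})-D_{\psi^*}(z^{(k-1)},\hat z^{(k)})$.

Let $r=\|v^{(k)}-\nabla\psi^*(z^{(k-1)})\|$ and $B=L_\nu Q_{kk}P_{kk}^\nu/\sigma$. Since $\|x^{(k)}-\hat x^{(k)}\|=P_{kk}r$, we have $\|z^{(k)}-\hat z^{(k)}\|_*\le\sigma Br^\nu$. Fact~\ref{fact:breg} gives $E_k\le\frac\sigma2(B^2r^{2\nu}-r^2)$. This expression is positive only if $r<B^{1/(1-\nu)}$, so $E_k\le\frac\sigma2B^{2/(1-\nu)}$.
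\end{proof}

\subsection{An Inequality in Continuous Time}

Fix $\alpha\in(0,1)$ and set
\[
\delta=e^{-\pi(1-\alpha)\cot\theta},\qquad
\omega(t)=\begin{cases}t^{-1-\alpha},&t>0,\\ \delta|t|^{-1-\alpha},&t<0,\end{cases}\qquad
\cM x(t)=\int_\R\omega(t-s)\,(x(t)-x(s))\,ds .
\]
The operator $\cM$ is a fractional derivative that looks into the past with weight $1$ and into the future with weight $\delta$. For gradients, the next inequality holds with $\delta=0$. For sectorial fields, a weight exponentially small in $1/\theta$ is enough. This is the source of the logarithm in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:cont}
Let $F$ be $\theta$-sectorial. Let $x:\R\to X$ be a step function with finitely many jumps, equal to $u$ outside a bounded interval. Then
\[
\int_\R\innp{F(x(t))-F(u),\cM x(t)}dt\ge0 .
\]
\end{lemma}
\begin{proof}
Because $0<\alpha<1$,
\begin{equation}\label{eq:finite}
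\iint\|x(t)-x(s)\|\,|t-s|^{-1-\alpha}\,ds\,dt<\infty .
\end{equation}
The claim is therefore stable under uniform limits, and we may assume that $F$ is $C^1$ with sectorial Jacobians. We may also assume $u=0$ and $F(0)=0$.

Write $\chi=\cot\theta$. For $\zeta=t+iy$ with $y>0$, let
\[
E=|\zeta|^{-1-\alpha}e^{-(1-\alpha)\chi\arg\zeta},\qquad \Pi=y^\alpha E/Z .
\]
By scaling, one constant $Z$ makes $\int\Pi(t,y)\,dt=1$ for every $y$. With $\mu_1=-(1+\alpha)$ and $\mu_2=(1-\alpha)\chi$,
\[
E_t=\frac{\mu_1t+\mu_2y}{|\zeta|^2}E,\qquad
E_y=\frac{\mu_1y-\mu_2t}{|\zeta|^2}E,\qquad
E_{tt}+E_{yy}=\frac{\mu_1^2+\mu_2^2}{|\zeta|^2}E .
\]
Consequently,
\begin{equation}\label{eq:pde}
\Pi_{tt}+\Pi_{yy}+\frac{1-\alpha}y(\Pi_y-\chi\Pi_t)
=\frac{y^\alpha}Z\Big(E_{tt}+E_{yy}-\frac{\mu_1E_y+\mu_2E_t}y\Big)=0 .
\end{equation}
The same formulas give $y^{1-\alpha}|\nabla\Pi|\le C|\zeta|^{-1-\alpha}$.

Let $U(t,y)=\int\Pi(t-s,y)x(s)\,ds$, which lies in $X$, and define
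\[
Y_1=y^{1-\alpha}(U_t+\chi U_y),\qquad Y_2=y^{1-\alpha}(U_y-\chi U_t).
\]
By~\eqref{eq:pde}, $\partial_tY_1+\partial_yY_2=0$. If $J$ is the Jacobian form of $F$ at $U$, then
\begin{multline*}
\partial_t\innp{F(U),Y_1}+\partial_y\innp{F(U),Y_2}\\
=y^{1-\alpha}\big[J(U_t,U_t)+J(U_y,U_y)+\chi\big(J(U_t,U_y)-J(U_y,U_t)\big)\big]\ge0 .
\end{multline*}
Integrate over a large half-disc whose base is at height $y$. The arc contributes nothing in the limit, since $F(U)$ is bounded and $Y_1,Y_2=O(|\zeta|^{-1-\alpha})$. We obtain $\int\innp{F(U(t,y)),-Y_2(t,y)}dt\ge0$.

The kernel $\omega_y=y^{1-\alpha}(\Pi_y-\chi\Pi_t)(\cdot,y)$ has integral zero, so
\[
-Y_2(t,y)=\int\omega_y(t-s)(x(t)-x(s))\,ds .
\]
We have $|\omega_y(t)|\le C|t|^{-1-\alpha}$. As $y\to0$, also $\omega_y(t)\to\alpha\omega(t)/Z$ for $t\neq0$, and $U(t,y)\to x(t)$ away from the jumps. Dominated convergence and~\eqref{eq:finite} complete the proof.
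\end{proof}

\subsection{Discretization}

Choose $p,q>0$ such that
\begin{equation}\label{eq:pq}
\alpha:=p+q<1,\qquad \sin(\pi q)>e^{-\pi(1-p-q)\cot\theta}\sin(\pi p).
\end{equation}
Let $b=1+2/(1-\alpha)$ and $t_j=j^b$. Let $I_j=(t_{j-1},t_j]$, with length $\ell_j$. Define the $2N\times2N$ matrix
\[
M_{ij}=\int_{I_i}\cM\one_{I_j}(t)\,dt .
\]
Its off-diagonal entries are negative, and $M_{jj}=\frac{1+\delta}{\alpha(1-\alpha)}\ell_j^{1-\alpha}\le Cj^2$. Its row sums satisfy
\begin{equation}\label{eq:row}
(M\one)_i\ge\int_{I_i}\int_{-\infty}^0\omega(t-s)\,ds\,dt=\frac1\alpha\int_{I_i}t^{-\alpha}dt>0 .
\end{equation}
Its column sums are positive as well, because $\cM\one_{I_j}$ has integral zero over $\R$ and is negative outside $I_j$. Applying Lemma~\ref{lem:cont} to the path that equals $x^{(j)}$ on $I_j$ gives
\begin{equation}\label{eq:Mineq}
\sum_{i,j\le2N}M_{ij}\innp{F(x^{(i)})-F(u),x^{(j)}-u}\ge0\qquad\forall u,x^{(1)},\dots,x^{(2N)}\in X .
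\end{equation}

We obtain $P$ and $Q$ from $M$ by Gaussian elimination. For $0\le k\le N$, let $h^k\in\R^{2N}$ solve
\[
h^k_i=1\quad(i\le k),\qquad (Mh^k)_i=0\quad(i>k).
\]
By Fact~\ref{fact:M}, the solution is unique and $h^0=0$. Applying the same fact to $\one-h^k$, and then to $h^k-h^{k-1}$, gives $h^{k-1}\le h^k\le\one$. For $1\le k\le N$ and $i\le 2N$, set
\[
P_{ik}=h^k_i-h^{k-1}_i,\qquad Q_{ki}=\big(M(h^k-h^{k-1})\big)_i .
\]
Then $P_{ik}=0$ for $i<k$, and $Q_{ki}=0$ for $i>k$. The row sums of $P$ are $h^N_i\le1$, with equality for $i\le N$. The method uses the entries with $i\le N$, which depend only on $N,p,q,\theta$.

\begin{proposition}\label{prop:diag}
Under~\eqref{eq:pq}, $P_{kk}\le Ck^{-p}$ for all $k\le N$.
\end{proposition}
The proof compares $\one-h^{k-1}$ with a shifted power $t^p$ and is given in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:weights}
The pair $(P,Q)$ is admissible for every $\theta$-sectorial field. Moreover, $A_N\ge N^{3-\alpha}$, and $Q_{kk}P_{kk}^\nu\le CN^{2-(1+\nu)p}$ for all $k\le N$.
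\end{lemma}
\begin{proof}
The points $x^{(i)}=u+\sum_kP_{ik}(v^{(k)}-u)$, $i\le2N$, belong to $X$. Substituting them into~\eqref{eq:Mineq} gives~\eqref{eq:adm}. The column sums of $M$ are positive, so $a_k=\one^TM(h^k-h^{k-1})\ge0$.

The signs of the entries of $M$ give $Q_{ki}\le0$ for $i<k$, and hence $0\le a_k\le Q_{kk}\le M_{kk}P_{kk}$. By Proposition~\ref{prop:diag}, $Q_{kk}P_{kk}^\nu\le Ck^{2-(1+\nu)p}$, and this exponent is positive. Finally, $h^N\le\one$ with equality on the first $N$ coordinates, so~\eqref{eq:row} yields
\[
A_N=\sum_{i\le N}(Mh^N)_i\ge\sum_{i\le N}(M\one)_i\ge t_N^{1-\alpha}=N^{3-\alpha}.\qedhere
\]
\end{proof}

\subsection{Convergence for H\"older-Continuous Fields}

\begin{theorem}\label{thm:upper}
Let $F$ be $\theta$-sectorial and satisfy~\eqref{eq:holder}. Let $p,q$ satisfy~\eqref{eq:pq}, and let $D>0$ be as in Lemma~\ref{lem:gap}. Then~\eqref{eq:alg}, run with the matrix $P$ above and a suitable multiple of $Q$, satisfies
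\[
\Gap(\bar x)\le CL_\nu\Big(\frac D\sigma\Big)^{\frac{1+\nu}2}N^{-\frac{1+\nu}2-(\nu p-q)} .
\]
In particular, $\gamma^*\ge0$, with strict inequality if $\nu>e^{-\pi\cot\theta}$. Further, for every $\mu\in(0,1)$,
\begin{equation}\label{eq:explicit}
1-\gamma^*(\nu,\theta)\le\frac{\tan\theta}\pi\Big(1+\frac\mu\nu\Big)\frac{\ln(1/\mu)}{1-\mu}.
\end{equation}
\end{theorem}
\begin{proof}
Multiplying $Q$ by $s>0$ preserves admissibility. With $C$ from Lemma~\ref{lem:weights}, choose $s$ so that
\[
\frac{sCL_\nu}\sigma N^{2-(1+\nu)p}=\Big(\frac D{\sigma N}\Big)^{\frac{1-\nu}2}.
\]
Lemma~\ref{lem:gap} then gives $sN^{3-\alpha}\Gap(\bar x)\le3D/2$, which is the stated rate. Hence $\gamma^*\ge p-q/\nu$.

If $\mu>e^{-\pi\cot\theta}$, then $q=\mu p$ satisfies~\eqref{eq:pq} for all small $p$. Letting $p\to0$ gives $\gamma^*\ge0$. When we can also take $\mu<\nu$, we get $\gamma^*>0$.

For~\eqref{eq:explicit}, put $a=\frac{\tan\theta}\pi\cdot\frac{\ln(1/\mu)}{1-\mu}$. If $a\ge1$, the claim follows from $\gamma^*\ge0$. Otherwise take $p=1-a$ and $q=\mu a$. Then $\delta=\mu$, and~\eqref{eq:pq} reads $\sin(\mu\pi a)>\mu\sin(\pi a)$, which holds by strict concavity. Thus $\gamma^*\ge1-a-\mu a/\nu$.
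\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section the norm is Euclidean, $\nu\le1/2$, and $R=\frac{1+\nu}{2\nu}\ge\frac32$. Fix $\beta\in(0,1/4]$, and define $\eta\in(0,1)$ by
\begin{equation}\label{eq:eta}
\eta\,\frac{1+\eta}{1-\eta}=\frac{\sin\theta\,\ln(1+\beta R)}{\pi(1+3\beta)} .
\end{equation}
We will show that $\gamma^*\le1-\eta$.

\subsection{A Sectorial Map on the Simplex}

Let $\Delta_d$ be the probability simplex, with vertices $e_1,\dots,e_d$. The classical hard function $\max_j(-x_j-j)$ reveals one coordinate per query, because its offsets increase by one at every step. The offsets then have range about $d$. We will let the offsets depend on a point of the simplex. They will still increase beyond the support of that point, but their range will be much smaller.

\begin{lemma}\label{lem:T}
For every $d\ge2$ there is a continuous map $T:\Delta_d\to\R^d$ with the following properties, where $c,C$ do not depend on $d$.
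\begin{enumerate}
\item[(a)] On the relative interior, $T$ is $C^1$ and its Jacobian form is $\theta$-sectorial on $\{a:\sum_ja_j=0\}$.
\item[(b)] If $\lambda_j=0$ for all $j>t$, then $T_j(\lambda)-T_t(\lambda)\ge c\lambda_t^R$ for all $j>t$.
\item[(c)] $\|T(e_d)\|_\infty\le Cd^{1-\eta}$.
\end{enumerate}
\end{lemma}

Gradients of convex functions cannot do this. For them, (b) and cyclic monotonicity along $e_1,\dots,e_d$ force $T_d(e_d)-T_1(e_d)\ge c(d-1)$.

We use the Hilbert transform $\cH f(s)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(s')}{s-s'}ds'$. Call a bounded real function $f$ a \emph{profile} if it vanishes on $(-\infty,1)$ and equals a constant $f_\infty$ on $(t,\infty)$ for some $t\in[1,d]$. In the upper half-plane, define
\begin{equation}\label{eq:Phi}
\Phi_f(\zeta)=-f_\infty\log(\zeta-t)-\int_1^t\frac{f(s')}{\zeta-s'}\,ds' .
\end{equation}
This does not depend on the choice of $t$. Its imaginary part is the Poisson integral of $\pi(f-f_\infty)$. We write $\cP[f]$ for the boundary value of its real part. For two profiles with the same constant $f_\infty$,
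\begin{equation}\label{eq:diffP}
\cP[f]-\cP[\tilde f]=-\pi\cH(f-\tilde f).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
\emph{Construction.} Set
\[
h=\frac{1+\eta}{1-\eta},\qquad\tau=\frac{\sin\theta}{(1+3\beta)h},\qquad\kappa=\frac{\beta\tau}\pi,\qquad\epsilon=\frac1{\beta R},
\]
and let $g(y)=\frac\tau\pi\ln(1+y/\epsilon)-\kappa y$ for $y\in[0,1]$. This function is concave. By~\eqref{eq:eta} and $\beta+1/R<1$,
\begin{equation}\label{eq:g}
g(0)=0,\qquad g(1)=\eta-\kappa,\qquad g'(0)=(R-1)\kappa,\qquad g'(1)>0 .
\end{equation}

For $\lambda\in\Delta_d$, let $W(\zeta)=\sum_j\lambda_j(\zeta-j)^{-\kappa}$. This function has no zeros in the upper half-plane, and its argument lies in $[-\pi\kappa,0]$. On the real line, define
\[
\xi(s)=1+\frac{\arg W(s)}{\pi\kappa}\in[0,1].
\]
Then $\xi$ is a profile, equal to $1$ to the right of the support of $\lambda$. The functions $\log W$ and $\Phi_{\kappa\xi}$ have bounded imaginary parts with the same boundary values, and both are $-\kappa\log\zeta+o(1)$ at infinity. They therefore coincide. Writing $K_j(s)=(s-j)^{-\kappa}$ for $s>j$, and $K_j(s)=0$ otherwise, we have
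\begin{equation}\label{eq:W}
\ln|W|=\cP[\kappa\xi],\qquad\sum_j\lambda_jK_j=|W|\,\frac{\sin(\pi\kappa\xi)}{\sin(\pi\kappa)} .
\end{equation}
The second identity follows by taking the imaginary part of $e^{i\pi\kappa}W$. Now define
\[
\rho=\exp\cP\Big[\frac\tau\pi\ln\Big(1+\frac\xi\epsilon\Big)\Big],\qquad
\varphi=\frac{\rho}{|W|(\epsilon+\xi)}=\frac{\exp\cP[g(\xi)]}{\epsilon+\xi},
\]
\[
T_j(\lambda)=\int_\R\varphi(s)\big(K_d(s)-K_j(s)\big)\,ds .
\]
In Appendix~\ref{app:omitted} we verify that the integrals converge and that $T$ is continuous. We also verify that $T$ is $C^1$ on the relative interior, where it may be differentiated under the integral sign.

\emph{Property (a).} Let $\lambda$ be in the relative interior, and let $a,b$ be tangent directions. Put
\[
A=\frac{\partial_a\xi}{\epsilon+\xi},\qquad B=\frac{\partial_b\xi}{\epsilon+\xi}.
\]
These functions are bounded and supported in $[1,d]$. By~\eqref{eq:diffP},
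\[
-\partial_a\ln\varphi=A+E_1A,\qquad E_1A:=\cH\big[(\tau-\pi\kappa(\epsilon+\xi))A\big].
\]
Differentiating~\eqref{eq:W} in the direction $b$ gives
\[
\varphi\sum_jb_jK_j=\frac{\pi\kappa}{\sin(\pi\kappa)}\,\rho\,(B+E_2B),
\]
where
\[
E_2B:=(\cos(\pi\kappa\xi)-1)B-\frac{\sin(\pi\kappa\xi)}{\epsilon+\xi}\,\cH[(\epsilon+\xi)B].
\]
Since $\innp{T,b}=-\int\varphi\sum_jb_jK_j$, it follows that
\begin{equation}\label{eq:jac}
\innp{DT(\lambda)a,b}=\frac{\pi\kappa}{\sin(\pi\kappa)}\int(A+E_1A)(B+E_2B)\,\rho\,ds .
\end{equation}

By Proposition~\ref{prop:HS}(ii), $\cH$ has norm at most $h$ on $L^2(\rho)$. We also have $0<\tau-\pi\kappa(\epsilon+\xi)<\tau$ and $\sin(\pi\kappa\xi)/(\epsilon+\xi)\le\pi\kappa/(1+\epsilon)$. The operator norms on $L^2(\rho)$ thus satisfy
\[
\|E_1\|\le\tau h\le1,\qquad\|E_2\|\le\tfrac12(\beta\tau)^2+\beta\tau h\le\tfrac98\beta\tau h .
\]
Hence $(1+\|E_1\|)(1+\|E_2\|)-1\le(1+3\beta)\tau h=\sin\theta$. The integral in~\eqref{eq:jac} therefore has the form $J(A,B)=\innp{A,B}_\rho+E(A,B)$, with $|E(A,B)|\le\sin\theta\,\|A\|_\rho\|B\|_\rho$. Consequently,
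\begin{multline*}
\sin\theta\,\big(J(A,A)+J(B,B)\big)-\cos\theta\,\big(J(A,B)-J(B,A)\big)\\
=\sin\theta\,(\|A\|_\rho^2+\|B\|_\rho^2)+E(A,A\sin\theta-B\cos\theta)+E(B,B\sin\theta+A\cos\theta),
\end{multline*}
which is non-negative by the Cauchy--Schwarz inequality. Exchanging $A$ and $B$ gives the other sign.

\emph{Property (b).} Let $s=t+y$ with $y>0$. By~\eqref{eq:Phi},
\[
W(s)=y^{-\kappa}\exp\Big(-\int_1^t\frac{\kappa\xi(s')}{s-s'}ds'\Big),\qquad
\varphi(s)=\frac{y^{\kappa-\eta}}{1+\epsilon}\exp\Big(-\int_1^t\frac{g(\xi(s'))}{s-s'}ds'\Big).
\]
The definition of $W$ gives $\lambda_ty^{-\kappa}\le W(s)\le y^{-\kappa}$ and $-W'(s)\ge\kappa\lambda_ty^{-\kappa-1}$. Since $g(\xi)\le(R-1)\kappa\xi$, we obtain
\[
(1+\epsilon)\varphi(s)\ge\lambda_t^{R-1}y^{\kappa-\eta}.
\]
By concavity of $g$,
\[
-\frac{\varphi'(s)}{\varphi(s)}=\int_{-\infty}^t\frac{g(1)-g(\xi(s'))}{(s-s')^2}ds'
\ge g'(1)\int_{-\infty}^t\frac{1-\xi(s')}{(s-s')^2}ds'
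=-\frac{g'(1)W'(s)}{\kappa W(s)}\ge\frac{g'(1)\lambda_t}y .
\]
Thus $-\varphi'(t+y)\ge c\lambda_t^Ry^{\kappa-\eta-1}$, and for every integer $j>t$,
\[
T_j-T_t=\int\varphi\,(K_t-K_j)=\int_0^\infty y^{-\kappa}\big(\varphi(t+y)-\varphi(j+y)\big)dy\ge c\lambda_t^R .
\]
The shift of variable leaves no term at infinity, since $\varphi K_j\to0$ there.

\emph{Property (c).} At $\lambda=e_d$ we have $\varphi(s)=|s-d|^{\kappa-\eta}/(\epsilon+\one_{s>d})$. The substitution $s=d+(d-j)y$ shows that $T_j(e_d)$ is a fixed multiple of $(d-j)^{1-\eta}$.
\end{proof}

\subsection{The Hard Field}

\begin{theorem}\label{thm:lower}
Let $N\ge1$, and let $m$ be sufficiently large. For every randomized method that makes $N$ queries in the unit ball of $\R^m$, there is a $\theta$-sectorial field with $L_\nu=1$ on which its expected gap is at least $cN^{-\frac{1+\nu}2-(1-\eta)\nu}$.
\end{theorem}
\begin{proof}
Let $d=N+1$. With $T$ and $c$ from Lemma~\ref{lem:T}, define
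\[
S_j(\lambda)=T_j(\lambda)+c\lambda_j^R+2j/d .
\]
By (a) and continuity, $T$ is monotone, so
\begin{equation}\label{eq:unif}
\innp{S(\lambda)-S(\lambda'),\lambda-\lambda'}\ge c\sum_j|\lambda_j-\lambda'_j|^{R+1}\ge c\,2^{1-R}\|\lambda-\lambda'\|^{2R}.
\end{equation}
The last step uses H\"older's inequality in the form $\|w\|_2^{2R}\le\|w\|_1^{R-1}\sum_j|w_j|^{R+1}$. For $x\in\R^d$, let $\lambda(x)\in\Delta_d$ be the unique solution of
\begin{equation}\label{eq:VI}
\innp{x+S(\lambda),\lambda'-\lambda}\ge0\qquad\forall\lambda'\in\Delta_d ,
\end{equation}
and set $F(x)=-\lambda(x)$.

\emph{H\"older continuity.} Adding~\eqref{eq:VI} for two points and using~\eqref{eq:unif} gives
\[
c\,2^{1-R}\|F(x)-F(y)\|^{2R-1}\le\|x-y\| .
\]
Since $2R-1=1/\nu$, the field $F$ is $\nu$-H\"older with a constant $L$ independent of $d$.

\emph{Sectoriality.} For $\mu>0$, consider the map that sends $\lambda$ to the minimizer of $\innp{x+S(\lambda),\lambda'}-\mu\sum_j\ln\lambda_j'$ over $\lambda'\in\Delta_d$. By Brouwer's theorem it has a fixed point $\lambda^\mu(x)$, which lies in the relative interior. At this point the vector $x+S(\lambda^\mu)-(\mu/\lambda^\mu_j)_j$ is a multiple of $\one$, and strict monotonicity makes such a point unique.

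Let $J$ be the form of $DS+\mu\,\mathrm{diag}(\lambda_j^{-2})$ on the tangent space at $\lambda^\mu$. It is positive definite and $\theta$-sectorial. By the implicit function theorem, $\lambda^\mu$ is $C^1$ and
\[
\innp{-D\lambda^\mu y,y'}=J(D\lambda^\mu y',D\lambda^\mu y).
\]
So $-\lambda^\mu$ has $\theta$-sectorial Jacobians. Also, $\innp{x+S(\lambda^\mu),\lambda(x)-\lambda^\mu}\ge-\mu d$. Together with~\eqref{eq:VI} and~\eqref{eq:unif}, this gives $\|\lambda^\mu(x)-\lambda(x)\|^{2R}\le C\mu d$. Hence $-\lambda^\mu\to F$ uniformly as $\mu\to0$.

\emph{One coordinate per query.} Define $F^t$ in the same way as $F$, with $\Delta_d$ replaced by the face spanned by $e_1,\dots,e_t$. It depends only on the first $t$ coordinates and is supported on them. We claim that
\begin{equation}\label{eq:chain}
|x_j|\le1/d\ \text{ for all }j\ge t\quad\Longrightarrow\quad F(x)=F^t(x).
\end{equation}
Indeed, at $\lambda=-F^t(x)$, property (b) gives $x_j+S_j(\lambda)\ge x_t+S_t(\lambda)$ for every $j>t$. So $\lambda$ solves~\eqref{eq:VI} on the whole simplex.

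By (c), there is $B=Cd^{1-\eta}\ge\max\{1,\|S(e_d)\|_\infty\}$. The point $u=3B\one-S(e_d)$ satisfies
\[
F(u)=-e_d,\qquad u_d\ge2B,\qquad\|u\|\le r:=4B\sqrt d .
\]
Let $V\in\R^{m\times d}$ have uniformly random orthonormal columns $V_1,\dots,V_d$. The field
\[
F_V(x)=\frac{VF(rV^Tx)}{Lr^\nu}
\]
is $\theta$-sectorial and satisfies~\eqref{eq:holder} with $L_\nu=1$.

Run the method, but answer its $t$-th query $x^{(t)}$ using $F^t$ in place of $F$. Call the output $x^{(d)}$. Then $x^{(t)}$ depends only on the random seed and on $V_1,\dots,V_{t-1}$, so $\mathbb E\innp{V_j,x^{(t)}}^2\le1/(m-d)$ for $j\ge t$. Suppose that $m\ge d+2r^2d^4$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ we have $r|\innp{V_j,x^{(t)}}|\le1/d$ for all pairs $j\ge t$.

On this event, \eqref{eq:chain} shows by induction that the run agrees with the true run on $F_V$. Testing against the point $Vu/r$ gives
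\[
\Gap(x^{(d)})\ge\frac{u_d-1/d}{Lr^{1+\nu}}\ge\frac B{Lr^{1+\nu}}\ge c\,d^{-\frac{1+\nu}2-(1-\eta)\nu}.
\]
The gap is always non-negative, so averaging yields a fixed $V$ for which the theorem holds.
\end{proof}

\subsection{Matching the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound on $\gamma^*$ is Theorem~\ref{thm:upper} with $\mu=\nu$.

For the upper bound, take $\beta=1/4$. For $z>0$ we have $(1+z/8)^4\ge1+z/2+3z^2/32\ge z$. Since $R\ge1/(2\nu)$, it follows that $\ln(1+R/4)\ge\frac14\ln(1/\nu)$. By~\eqref{eq:eta},
\[
\frac{2\eta}{1-\eta}\ge\frac{\sin\theta\,\ln(1/\nu)}{7\pi}.
\]
Theorem~\ref{thm:lower} gives $\gamma^*\le1-\eta$, which yields the stated bound.

For the asymptotic formula, take $\mu=\nu/\ln(1/\nu)$ in~\eqref{eq:explicit} and $\beta=1/\ln(1/\nu)$ in~\eqref{eq:eta}. Both right-hand sides are $(1+o(1))\frac\theta\pi\ln(1/\nu)$. This tends to zero, so $\eta$ has the same asymptotics.
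\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hybrid}]
We may assume $\theta<\pi/2$. For every $s>0$ and $r\ge0$, we have $r^\nu\le s^{\nu-1}r+s^\nu$. A field with $L_\nu=1$ therefore satisfies the hypothesis with $L=s^{\nu-1}$ and $G=s^\nu$. With $s=N^{-1/2-\gamma}$, the supposed method would have expected gap $O(N^{-(1+\nu)/2-\gamma\nu})$. This would give $\gamma^*(\nu,\theta)\ge\gamma$ for every $\nu$, contradicting Theorem~\ref{thm:main} as $\nu\to0$.
\end{proof}

\section{Conclusion}

The predictor-corrector step of \axgd{} can be made to accelerate H\"older fields that have no potential. The fraction of the acceleration that is lost is governed by the single quantity $\theta\ln(1/\nu)$. We have determined this fraction up to absolute constants for $\nu\le1/2$, and with its sharp constant when $\nu$ and $\theta\ln(1/\nu)$ are both small.

Three questions remain. We do not know the exact value of $\gamma^*$ for fixed $\nu$ and $\theta$, nor whether it is positive when $\nu\le e^{-\pi\cot\theta}$. Our algorithm applies to $n$-cyclically monotone fields, but we have not shown that the hard instance belongs to this smaller class. Finally, the method stores all previous values of $F$, and it would be useful to obtain the same exponents with polylogarithmically many stored vectors.

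\appendix

\section{Properties of the Hilbert Transform}

The following estimates are classical. The first goes back to Zygmund, and the second to Helson and Szeg\H{o}~\cite{HS}. We include proofs because we need the constant in (ii).

\begin{proposition}\label{prop:HS}
Let $f$ be a profile with $0\le f\le f_\infty=\eta<1$, and let $\rho=\exp\cP[f]$.
\begin{enumerate}
\item[(i)] If $1\le r<1/\eta$, then $\int\rho(s)^r(1+s^2)^{-1}ds$ is bounded by a constant depending only on $r,\eta,d$.
\item[(ii)] If $A$ is real, bounded, and compactly supported, then $\|\cH A\|_{L^2(\rho)}\le\frac{1+\eta}{1-\eta}\|A\|_{L^2(\rho)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\phi=\pi\eta/2$ and $\Psi=\exp(\Phi_f+i\phi)$. Then $|\arg\Psi|\le\phi$ in the half-plane, and $|\Psi|=\rho$ on the boundary. The positive harmonic function $\mathrm{Re}(\Psi^r)/\cos(r\phi)$ majorizes $|\Psi|^r$. Hence the integral in (i) is at most $\pi|\Psi(i)|^r/\cos(r\phi)$, and~\eqref{eq:Phi} bounds $|\Psi(i)|$. The same majorant shows that $\Psi(\zeta)/(\zeta+i)^2$ belongs to the Hardy space $H^1$.

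For (ii), first let $A$ be smooth. Then $Z=A+i\cH A$ extends to a bounded analytic function that is $O(1/|\zeta|)$. So $\Psi Z^2\in H^1$, and $\int_\R\Psi Z^2=0$. The bound on $\arg\Psi$ gives $|\rho-\Psi\cos\phi|\le\rho\sin\phi$. Therefore
\[
\int\rho\,\big((\cH A)^2-A^2\big)\le\Big|\int(\rho-\Psi\cos\phi)Z^2\Big|\le\sin\phi\int\rho\,\big((\cH A)^2+A^2\big).
\]
Rearranging bounds the ratio of the norms by
\[
\sqrt{\frac{1+\sin\phi}{1-\sin\phi}}=\frac{1+\tan(\pi\eta/4)}{1-\tan(\pi\eta/4)}\le\frac{1+\eta}{1-\eta}.
\]
Mollification and Fatou's lemma extend the bound to all bounded, compactly supported $A$.
\end{proof}

\section{Omitted Proofs from Sections~\ref{sec:upper} and~\ref{sec:lower}}\label{app:omitted}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
Let $k_0$ be a large constant integer, to be chosen below. Since $P_{kk}\le1$, we may assume $k\ge2k_0$. Put $s_0=t_{k-k_0}$ and $\phi(t)=(t-s_0)_+^p$. Integration by parts and two beta integrals give, for $t>s_0$,
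\[
\cM\phi(t)=c_0(t-s_0)^{-q},\qquad
c_0=\frac{p\,\Gamma(1-\alpha)}\alpha\Big(\frac{\Gamma(p)}{\Gamma(1-q)}-\delta\frac{\Gamma(q)}{\Gamma(1-p)}\Big).
\]
By the reflection formula, \eqref{eq:pq} says exactly that $c_0>0$.

Let $\bar\phi$ equal $\phi(t_j)$ on $I_j$ for every $j\ge1$, and zero on $(-\infty,0]$. Put $e=\bar\phi-\phi$. Fix $i\ge k$, and write $y=t_{i-1}-s_0$ and $\ell=\ell_i$. Since $\ell\le bi^{b-1}$ and $y\ge(k_0-1)b(i/2)^{b-1}$, we have
\[
\ell/y\le2^{b-1}/(k_0-1)\le1 .
\]
For $j\le i$ we have $\ell_j\le\ell$. For $j>i$ and $s\in I_j$ we have
\[
\ell_j/\ell\le(j/(i-1))^{b-1}\le2^bs/t_{i-1}\le2^b(s-s_0)/y .
\]
Hence $e(s)=0$ for $s\le s_0$, while for $s>s_0$,
\[
0\le e(s)\le C\ell\,(s-s_0)^{p-1}\max\{1,(s-s_0)/y\}.
\]
We bound $\int_{I_i}\int_\R\omega(t-s)|e(t)-e(s)|\,ds\,dt$ by splitting the range of $s$.
\begin{itemize}
\item If $s\in I_i$, then $|e(t)-e(s)|\le y^{p-1}|t-s|$. The contribution is at most $C\ell^{2-\alpha}y^{p-1}$.
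\item If $s\notin I_i$ and $s-s_0\in[y/2,3y]$, then $e(t),e(s)\le C\ell y^{p-1}$. The integral of $\omega$ over these pairs is at most $C\ell^{1-\alpha}$, so the same bound holds.
\item Otherwise $|t-s|\ge\frac13\max\{y,s-s_0\}$. Since $p<\alpha$, the contribution is at most $C\ell^2y^{p-1-\alpha}$.
\end{itemize}
The total is at most $C\ell y^{-q}(\ell/y)^{1-\alpha}$, whereas $\int_{I_i}\cM\phi\ge c_0\ell(2y)^{-q}$. For a sufficiently large $k_0$, it follows that
\[
\int_{I_i}\cM\bar\phi\ge c\,\ell y^{-q}\ge c\,\ell\,t_{i-1}^{p-\alpha}\ge c\,2^{-b}\,t_k^p\,\ell\,t_{i-1}^{-\alpha}\qquad(i\ge k).
\]
Also $\int_{I_i}\cM\one_{(-\infty,0]}\ge-\ell\,t_{i-1}^{-\alpha}/\alpha$. For a large constant $C_1\ge1$, the function
\[
\Theta=\one_{(-\infty,0]}+C_1t_k^{-p}\bar\phi
\]
therefore satisfies $\int_{I_i}\cM\Theta\ge0$ for all $i\ge k$.

Let $w$ equal $1-h_j^{k-1}$ on $I_j$ for $j\le2N$, and $1$ outside $(0,t_{2N}]$. Then $\int_{I_i}\cM w=0$ for $k\le i\le2N$. Outside these cells we have $\Theta\ge w$, because $w=0$ on $(0,t_{k-1}]$ and $t_{2N}-s_0\ge t_k$. The part of $\Theta-w$ outside these cells contributes non-positively to each $\int_{I_i}\cM(\Theta-w)$. Fact~\ref{fact:M} then gives $\Theta\ge w$ on the cells as well. On $I_k$, this reads
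\[
P_{kk}\le C_1(1-t_{k-k_0}/t_k)^p\le C_1(bk_0/k)^p.\qedhere
\]
\end{proof}

\begin{proof}[Remaining Proof of Lemma~\ref{lem:T} (Regularity of $T$)]
In this proof only, constants may depend on $d$. For $s\ge2d$ we have $\varphi=O(s^{\kappa-\eta})$ and $K_d-K_j=O(s^{-1-\kappa})$, uniformly in $\lambda$. The tails are therefore dominated by an integrable function.

On $[1,2d]$, use $K_j\le\exp\cP[\kappa\one_{(j,\infty)}]$ to get
\[
\varphi K_j\le\epsilon^{-1}\exp\cP[g(\xi)+\kappa\one_{(j,\infty)}].
\]
By~\eqref{eq:g}, this profile takes values in $[0,\eta]$ and equals $\eta$ at $+\infty$. By Proposition~\ref{prop:HS}(i), $\varphi K_j$ is bounded in $L^r[1,2d]$ for some $r>1$, uniformly in $\lambda\in\Delta_d$. In particular, $T$ is well defined.

If $\lambda^{(n)}\to\lambda$, the corresponding functions $\xi$ converge boundedly almost everywhere. By~\eqref{eq:diffP} and the $L^2$ boundedness of $\cH$, the functions $\varphi$ converge locally in measure. The uniform $L^r$ bound and the tail bound now give continuity of $T$.

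Finally, let $\lambda$ be in the relative interior. We have $|W(s)|\ge\cos(\pi\kappa/2)\sum_j\lambda_j|s-j|^{-\kappa}$, so $|\partial_aW/W|\le C\|a\|$ locally uniformly in $\lambda$. Since $W$ is linear in $\lambda$, the map $\lambda\mapsto\xi$ is smooth into $L^\infty[1,d]$. The transform $\cH$ is bounded on every $L^n$ with $1<n<\infty$. Hence $\lambda\mapsto\ln\varphi$ is smooth into each $L^n[1,2d]$. By~\eqref{eq:Phi}, its increments are also smooth in the uniform norm on $[2d,\infty)$. Now apply
\[
|e^y-e^x-e^x(y-x)|\le(e^x+e^y)(y-x)^2
\]
to the values of $\ln\varphi$ at two nearby points. H\"older's inequality and the uniform $L^r$ bound show that $T$ may be differentiated under the integral sign, and that its derivative is continuous.
\end{proof}

\end{document}
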